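# Efficient Double Machine Learning under Shared-State Interference from a Single Ergodic Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

In markets and recommender systems, units affect one another through a shared state such as a price or an inventory level. Hays and Raghavan (2025) proved a double machine learning (DML) theorem for this setting. It requires an independent auxiliary sample, more than four moments, and a Markov chain that is either $m$-dependent or reversible and geometrically ergodic. We show that their estimator can miss the semiparametric efficiency bound by an arbitrarily large factor, even when the nuisances are known. We compute the bound and give an estimator that attains it from one trajectory, under weaker hypotheses and with a consistent variance estimator. For the average direct effect we need only Harris ergodicity, two moments, the usual overlap and nuisance rates, and a central limit theorem for the oracle score. For general scores we give a sharp trade-off between mixing, moments and learning rates.

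## 1 Introduction

A discount offered to one rider changes the number of cars available to the next. A video watched by one user changes what is recommended to others. Hays and Raghavan (2025), henceforth HR, model such *shared-state interference* (SSI) by letting iid units arrive one at a time, respond to a Markovian state, and then move that state.

Their main result (HR, Theorem 3.3) says that the average of a Neyman orthogonal score with learned nuisances behaves like the *oracle average*, which uses the true nuisances. For iid data in an unrestricted model, matching the oracle is the best one can do. The SSI model is restricted, however, because each arriving unit is independent of the state it meets. Part of the oracle's variance comes from the chance pairing of units with states, and we show how to remove it.

**Our contributions.** We strengthen the conclusion of HR's theorem and weaken its hypotheses.

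1. *Optimal variance.* We replace the oracle variance $\sigma^2$ by $\sigma_{\rm eff}^2=\sigma^2-\|\iota\|_2^2$, where $\iota$ is the interaction between unit and state in a unit's long-run effect on the score (Theorem 3.2). No regular estimator does better (Theorem 3.3), and the ratio $\sigma^2/\sigma^2_{\rm eff}$ is unbounded (Section 4.3). Learning the correction requires no smoothness, no model of the dynamics and no additional rate condition.
2. *Weaker assumptions.* We need no auxiliary sample, reversibility, geometric ergodicity or fourth moment. Dropping reversibility matters, because it turns out to forbid units from influencing the state (Proposition 2.2). For the average direct effect, we impose no mixing rate (Theorem 4.2).
3. *Sharp conditions for general scores.* Suppose the oracle is asymptotically normal and the mixing coefficients are $O(k^{-b})$ with $b>1$. Then it suffices that the scores have more than $2b/(b-1)$ bounded moments, or that they are learned at the $L^2$ rate $o(T^{-1/(2+2b)})$. A single example shows that neither threshold can be relaxed (Propositions 3.4 and 3.5).

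### 1.1 Related work

**Shared-state interference.** The model and scores are those of HR. Markovian models of interference also appear in Johari et al. (2022) and Farias et al. (2022). The latter use differences of $Q$-functions to reduce bias, and we use a similar object to reduce variance. Efficiency bounds for off-policy evaluation in Markov decision processes are given by Kallus and Uehara (2022) and Liao et al. (2022).

**Double machine learning.** DML is due to Chernozhukov et al. (2018). Cross-fitting with buffers between folds was developed by Semenova et al. (2023). The closest single-trajectory result we know is that of Ballinari and Wehrli (2026), who show that any diverging buffer suffices under absolute regularity. They treat the augmented inverse probability weighted (AIPW) score, with more than four moments and a summability condition on the mixing coefficients of the oracle score. Our decoupling step is of the same kind, and we claim no novelty for it. Ciganovic et al. (2026) avoid buffers under a conditional stability assumption, and Cao and Leung (2025) avoid cross-fitting for stable learners. These results aim to reproduce the oracle, whereas we improve on it.

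**Efficient estimation for Markov chains.** Greenwood and Wefelmeyer (1995) show that empirical averages are efficient for a uniformly ergodic chain with an unrestricted kernel. Kessler et al. (2001) and Penev et al. (2004) improve on them when the marginal law is parametric. Fan and Glynn (2026) study efficient estimation, under drift conditions, when a *known* recursion is driven by iid noise of unknown law. Our dynamics are unknown. We find the bound by the projection method of this literature. The construction draws on martingale approximation (Gordin and Lifšic, 1978; Zhao and Woodroofe, 2008), martingale control variates (Henderson and Glynn, 2002), and Stone's (1977) approach to universal consistency. The new step is a sequential estimate of the optimal control variate that is consistent along the trajectory at any mixing speed.

## 2 Modeling Shared-State Interference

### 2.1 Setting

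**Notation.** Unless stated otherwise, $\mathbb E$ and the $L^q$ norm $\|\cdot\|_q$ refer to the stationary chain. We write $U_n(v)=\sum_{t=1}^n v(W_t)$. For a law $\mu$, we write $\mu(v)=\int v\,d\mu$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. All maps are assumed measurable.

**Model.** Unit $t$ has covariates $X_t$, a binary treatment $D_t$ and an outcome $Y_t$, and it meets the shared state $H_t$. All of these take values in Euclidean spaces. Put $Z_t=(X_t,D_t)$ and $W_t=(Z_t,H_t,Y_t)$. The law of $W_0$ is arbitrary. Given the past, the following are drawn in order:
$$
H_t\sim K_H(W_{t-1},\cdot),\qquad Z_t\sim\mu,\qquad Y_t\sim K_Y(Z_t,H_t,\cdot). \tag{2.1}
$$
This is the dependency structure of HR, Section 2. The three factors $K_H,\mu,K_Y$ are unknown, and we observe $W_{1:T}$. Let $K$ be the transition kernel of $(W_t)$.

**Assumption 2.1** (Harris ergodicity). There is a law $\pi$ such that $\|K^n(w,\cdot)-\pi\|_{\rm TV}\to0$ for every $w$.

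Under $\pi$, the pair $(Z,H)$ has a product law $\mu\otimes\nu$.

Outside the $m$-dependent case, HR also assume a geometric rate and detailed balance. Detailed balance is very restrictive in this model.

**Proposition 2.2.** *If $K$ satisfies detailed balance, then in the stationary chain $H_1$ is independent of $(X_0,D_0,Y_0)$ given $H_0$.*

So under detailed balance, units have no influence on the state.

**Estimand.** We are given a score $\varphi(w;\eta)$ with an unknown true nuisance $\eta^*$. Write $\varphi^*=\varphi(\cdot\,;\eta^*)$. The estimand is the steady-state mean $\psi^*=\pi(\varphi^*)$, and we put $\bar\varphi=\varphi^*-\psi^*$.

**Assumption 2.3** (Oracle normality). We have $\|\varphi^*\|_2<\infty$. For the stationary chain, $n^{-1}\mathbb E\,U_n(\bar\varphi)^2\to\sigma^2<\infty$ and $n^{-1/2}U_n(\bar\varphi)\overset d\to N(0,\sigma^2)$.

This is HR's conclusion in the special case where the nuisance is known. Proposition 3.4 gives sufficient conditions.

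### 2.2 The removable part of the variance

The oracle's error splits according to the three draws in (2.1).

**Lemma 2.4.** *Under Assumptions 2.1 and 2.3, there is an a.s. unique square-integrable $\xi_t=\xi(W_{t-1},W_t)$ such that*
$$
\mathbb E[\xi_1\mid W_0]=0,\qquad \Big\|U_n(\bar\varphi)-\sum_{t=1}^n\xi_t\Big\|_2=o(\sqrt n).
$$
*Moreover $\mathbb E\xi_1^2=\sigma^2$ and*
$$
\xi_t=\xi^H(W_{t-1},H_t)+a(Z_t,H_t)+\xi^Y(W_t),
$$
*where the three terms are square integrable and have mean zero over the draws of $H_t$, $Z_t$ and $Y_t$, respectively.*

The value $a(z,h)$ is the effect on the sum of present and future scores when a unit of type $z$, rather than a random unit, arrives in state $h$. Define
$$
\bar a(z)=\int a(z,h)\,\nu(dh),\qquad \iota(z,h)=a(z,h)-\bar a(z),\qquad \xi^{\rm eff}_t=\xi_t-\iota(Z_t,H_t).
$$
The function $\iota$ has mean zero in each argument. Hence $\xi^H,\bar a,\iota,\xi^Y$ are mutually orthogonal, and
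$$
\sigma_{\rm eff}^2:=\mathbb E(\xi_1^{\rm eff})^2=\sigma^2-\|\iota\|_2^2. \tag{2.2}
$$

## 3 Efficient DML for SSI

We want to subtract $\iota(Z_t,H_t)$ from each score. The difficulty is that a slowly mixing chain may spend much of one fold in states that were rare in the others. An estimate of $\iota$ trained on other folds then need not be accurate where it is used.

We therefore estimate $a(\cdot,H_t)$ from recent visits to nearby states in the same fold. Each visit is reused at most $N$ times, with weight $1/N$, so errors cannot be amplified however the chain moves. A moving average of these estimates then estimates $\bar a$.

Fix $J\ge2$ and $\theta\in(0,1)$. For each of the spaces of $Z$ and $H$, fix a nested sequence of finite partitions that generates the Borel sets, where the $L$-th partition has at most $L$ cells. For example, map each coordinate into $(0,1)$ and halve boxes one at a time. Set
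$$
L=\lceil\log T\rceil,\qquad N=\lceil\sqrt T\rceil,\qquad T_2=\lfloor T^\theta\rfloor ,
$$
and use the $L$-th partitions.

**Algorithm 1.** Split $\{1,\dots,T\}$ into $J$ consecutive folds whose lengths differ by at most one. Let $I_j$ be fold $j$ without its first $N$ and last $N$ times. For each $j$:

1. Train $\hat\eta_j$ on the data outside fold $j$. Let $\hat\mu$ be the empirical law of the $Z_t$ outside fold $j$.
2. Merge all $Z$-cells of $\hat\mu$-mass below $L^{-2}$ into one cell of largest mass. Let $C(z)$ be the resulting cell of $z$, and put
$$
\hat\kappa(z',z)=\frac{\mathbf 1\{z'\in C(z)\}}{\hat\mu(C(z))}-1,\qquad R_s=\sum_{i=0}^{L-1}\Big(1-\frac iL\Big)\varphi(W_{s+i};\hat\eta_j).
$$
3. For $t\in I_j$, list the earlier times $s\in I_j$ at which $H_s$ lay in the cell of $H_t$, latest first. Call $t$ *active* if the list has at least $L+N$ entries and $t$ is not among the last $N$ times of $I_j$. For active $t$, let $\mathcal N(t)$ consist of entries $L+1,\dots,L+N$, and put
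$$
c_t(z)=\frac1N\sum_{s\in\mathcal N(t)}R_s\,\hat\kappa(Z_s,z).
$$
Put $c_t=0$ at all other times in the fold.
4. For $t\in I_j$, put $\bar c_t=N^{-1}\sum_{s=t-N}^{t-1}c_s$ and
$$
V_t=\varphi(W_t;\hat\eta_j)-c_t(Z_t)+\bar c_t(Z_t).
$$

Let $I=\bigcup_jI_j$. Cut each $I_j$ into consecutive batches $B$ of length $T_2$, ignoring leftovers, and let $T_1$ be the total number of batches. Return
$$
\hat\psi=\frac1{|I|}\sum_{t\in I}V_t,\qquad \hat\sigma^2=\frac1{T_1T_2}\sum_B\Big(\sum_{t\in B}(V_t-\hat\psi)\Big)^2 .
$$

The learner may also use independent randomness or auxiliary data, which we count as training data. Write $\Delta_\eta=\varphi(\cdot\,;\eta)-\varphi^*$ for the score error. We ask that it be the sum of a part with small partial sums and a part that is small in $L^1$.

**Assumption 3.1** (Nuisance accuracy). There are sets $S_T\ni\eta^*$ and numbers $\delta_T\to0$ such that $P(\hat\eta_j\in S_T)\to1$ for each $j$. Every $\eta\in S_T$ admits a decomposition $\Delta_\eta=\Delta'+\Delta''$ with
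$$
\max_{n\le T}n^{-1/2}\|U_n(\Delta')\|_2\le\delta_T,\qquad \sqrt T\,\|\Delta''\|_1\le\delta_T .
$$

We show below that HR's conditions imply this assumption. Our main result is the following.

**Theorem 3.2.** *Under Assumptions 2.1, 2.3 and 3.1, for any initial law and any $\theta\in(0,1)$,*
$$
\sqrt T(\hat\psi-\psi^*)=\frac1{\sqrt T}\sum_{t\in I}\xi_t^{\rm eff}+o_P(1)\overset d\to N(0,\sigma_{\rm eff}^2),\qquad \hat\sigma^2\overset p\to\sigma^2_{\rm eff}.
$$
*In particular, if $\sigma_{\rm eff}>0$, then $\sqrt T\,\hat\sigma^{-1}(\hat\psi-\psi^*)\overset d\to N(0,1)$.*

HR allow the learner to fail with a fixed probability $\gamma$. If all the $\hat\eta_j$ lie in $S_T$ with probability at least $1-\gamma$, asymptotic coverage falls by at most $\gamma$. To see this, apply the theorem after replacing each failed fit by $\eta^*$.

**Optimality.** Let $\mathcal U$ be the space of sums
$$
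u_t=u^H(W_{t-1},H_t)+u^Z(Z_t)+u^Y(W_t),
$$
whose terms are bounded and integrate to zero against $K_H$, $\mu$ and $K_Y$, respectively. Under $P_{T,u}$, let $W_0\sim\pi$, and multiply the three factors in (2.1) by $1+u^H/\sqrt T$, $1+u^Z/\sqrt T$ and $1+u^Y/\sqrt T$. We require the estimand $\psi_{T,u}$ under $P_{T,u}$ to satisfy
$$
\psi_{T,u}=\mathbb E_{T,u}\big[T^{-1}U_T(\varphi^*)\big]+o(T^{-1/2}). \tag{3.1}
$$
This expresses identification and Neyman orthogonality along the submodel: using the unperturbed nuisance causes no first-order bias. We verify it for the average direct effect in Section 4. An estimator $\tilde\psi$ is *regular* if the law of $\sqrt T(\tilde\psi-\psi_{T,u})$ under $P_{T,u}$ has a limit that does not depend on $u$.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.3 and condition (3.1) hold. The limit law of every regular estimator is the convolution of $N(0,\sigma_{\rm eff}^2)$ with a probability law. Every estimator $\tilde\psi$ satisfies*
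$$
\sup_{F\subset\mathcal U\text{ finite}}\ \liminf_{T\to\infty}\ \max_{u\in F}\ \mathbb E_{T,u}\big[T(\tilde\psi-\psi_{T,u})^2\big]\ge\sigma^2_{\rm eff}. \tag{3.2}
$$
*If Assumption 3.1 holds for the stationary chain, then $\hat\psi$ is regular with limit $N(0,\sigma_{\rm eff}^2)$.*

By (2.2), the oracle average and HR's estimator attain the bound if and only if $\iota=0$.

**Applying the theorem.** The usual DML conditions give
$$
\varepsilon_T:=\sup_{\eta\in S_T}\|\Delta_\eta\|_2\to0,\qquad \sup_{\eta\in S_T}|\pi(\Delta_\eta)|=o(T^{-1/2}). \tag{3.3}
$$
Let $\alpha(k)$ be the strong mixing coefficients of the stationary chain.

**Proposition 3.4.** *Suppose Assumption 2.1 and (3.3) hold, $\eta^*\in S_T$, and $\|\varphi^*\|_2<\infty$. The decomposition in Assumption 3.1 exists under any one of the following conditions.*

- *(a) Some power of $K$ has norm less than one on the mean-zero functions in $L^2(\pi)$.*
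- *(b) For some $q\in(2,\infty]$, $\ \sup_T\sup_{\eta\in S_T}\|\varphi(\cdot\,;\eta)\|_q<\infty$ and $\sum_kk^{2/(q-2)}\alpha(k)<\infty$.*
- *(c) For some $b>1$, $\ \alpha(k)=O(k^{-b})$ and $\varepsilon_T=o(T^{-1/(2+2b)})$.*
- *(d) $\sup_{\eta\in S_T}\big\|\mathbb E[\Delta_\eta(W_1)\mid H_1]\big\|_1=o(T^{-1/2})$.*

*Under (a) or (b), Assumption 2.3 also holds.*

HR's Assumptions 3.1 and 3.2, applied to the stationary law, give (3.3) by Taylor's theorem. Both of their dependence conditions imply (a). For reversible geometrically ergodic chains this is Fact A.4. If the chain is $m$-dependent from every initial law, then $K^{m+1}(w,\cdot)=\pi$ for all $w$.

So Theorem 3.2 applies under their hypotheses, and their $4+\delta$ moments can be reduced to two. Every geometrically ergodic chain, reversible or not, satisfies the mixing condition in (b) for all $q>2$.

When $\alpha(k)=O(k^{-b})$, the sum in (b) converges for $q>2b/(b-1)$. The next example lies on the boundary of both (b) and (c).

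**Proposition 3.5** (Sharpness). *Fix $b>1$, $x>0$ and $\epsilon\in(0,1)$. There is a stationary model (2.1) satisfying Assumptions 2.1 and 2.3, with $\sigma=\sigma_{\rm eff}=1$ and $\alpha(k)=O(k^{-b})$, and there are score errors $\Delta_T$ with*
$$
\pi(\Delta_T)=0,\qquad\|\Delta_T\|_2=O(T^{-1/(2+2b)}),\qquad\|\varphi^*+\Delta_T\|_{2b/(b-1)}=O(1),
$$
*such that, for all large $T$,*
$$
P\big(\Delta_T(W_t)=x/\sqrt T\text{ for all }1\le t\le T\big)\ge1-\epsilon .
$$
*On this event the average score moves by $x/\sqrt T$, and $\hat\psi$ moves by $(x+o_P(1))/\sqrt T$. So the conclusion of Theorem 3.2 fails.*

The same displacement affects any estimator computed from the data and fitted scores that shifts by $c$ when all the scores shift by $c$.

## 4 Inference on Average Direct Effects

### 4.1 Model, estimand and estimator

Let $f^*(d,x,h)$ be the mean of $K_Y$ at $(d,x,h)$, and let $m^*(x)=P(D=1\mid X=x)$. Put $\tau(x,h)=f^*(1,x,h)-f^*(0,x,h)$. In HR's structural model, the average direct effect (ADE) is $T^{-1}\sum_t\mathbb E\,\tau(X_t,H_t)$. In steady state it equals $\psi^*=\pi(\tau)$. We use the AIPW score with $\eta=(f,m)$:
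$$
\varphi(W;\eta)=f(1,X,H)-f(0,X,H)+\Gamma_m\big(Y-f(D,X,H)\big),\qquad\Gamma_m=\frac D{m(X)}-\frac{1-D}{1-m(X)} .
$$

### 4.2 Estimation and inference

The conditions on the learners are those familiar from iid data.

**Assumption 4.1.** We have $\|Y\|_2<\infty$, $\eta^*\in S_T$, and $P(\hat\eta_j\in S_T)\to1$ for each $j$. For some $\zeta>0$, uniformly over $(f,m)\in S_T$,
$$
\zeta\le m\le1-\zeta,\qquad\|f-f^*\|_2+\|m-m^*\|_2\to0,\qquad\|f-f^*\|_2\,\|m-m^*\|_2=o(T^{-1/2}).
$$

**Theorem 4.2.** *Under Assumptions 2.1, 2.3 and 4.1, the conclusions of Theorem 3.2 hold for the ADE. Condition (3.1) holds when $\psi_{T,u}$ is the ADE under $P_{T,u}$, so $\sigma^2_{\rm eff}$ is the efficiency bound.*

### 4.3 Estimator comparison

Suppose first that units do not influence the state. Then $K^i\bar\varphi$ depends only on $h$ for $i\ge1$, and the proof of Lemma 2.4 gives $a(Z,H)=\tau(X,H)-\mathbb E[\tau(X,H)\mid H]$. So AIPW is efficient exactly when $\tau$ is a function of $x$ plus a function of $h$.

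With feedback, AIPW can be inefficient even without covariates. Let $H_t\in\{-1,1\}$, let $D_t$ be a fair coin, and for $\rho\in(0,1)$ let
$$
\mathbb E[H_{t+1}\mid W_t]=\rho(1-2D_t)H_t,\qquad Y_t=D_tH_t+\tilde Y_t,\qquad \tilde Y_t\overset{\rm iid}\sim N(0,s^2).
$$
A treated unit tends to flip the state, and a control unit tends to preserve it. Here $K^2(w,\cdot)=\pi$, so the chain is $1$-dependent and HR's theorem covers it. We have $\psi^*=0$ and $\varphi^*(W_t)=H_t+(4D_t-2)\tilde Y_t$. Telescoping shows that
$$
\xi_t=\big[H_t-\rho(1-2D_{t-1})H_{t-1}\big]+\rho(1-2D_t)H_t+(4D_t-2)\tilde Y_t .
$$
Thus $\bar a=0$ and $\iota(d,h)=\rho(1-2d)h$, which gives
$$
\sigma^2=1+4s^2,\qquad\sigma_{\rm eff}^2=1-\rho^2+4s^2 .
$$
At $\rho=0.9$ and $s^2=0.1$, these are $1.40$ and $0.59$. Their ratio tends to infinity as $\rho\to1$ and $s\to0$.

## 5 Discussion

The independence of arrivals from the shared state carries information that score averaging discards. Algorithm 1 recovers all of it to first order, under weaker assumptions than HR used for score averaging.

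Our guarantees are asymptotic. The partitions are chosen to work for every chain, and the gain may appear slowly in high dimensions. The bound concerns the model in which all three factors of (2.1) are unknown, and it can be smaller when the propensity score is known. We have not treated HR's switchback application, whose assignments are not iid and so fall outside (2.1). The analogue of Proposition 3.4(c) for $b\le1$ is also not settled here.

## A Background

Assumption 2.1 says that the chain is aperiodic and positive Harris recurrent, so its stationary version is ergodic. We use the following published results.

**Fact A.1** (Meyn and Tweedie, 2009, Theorems 14.3.3 and 14.3.4). Under Assumption 2.1, let $\pi(|v|)<\infty$. For all $w,w'$ in a set of full $\pi$-measure, $K^iv(w)\to\pi(v)$ and $\sum_i|K^iv(w)-K^iv(w')|<\infty$.

**Fact A.2** (Billingsley, 1961). Stationary ergodic square-integrable martingale differences $\chi_t$ satisfy $n^{-1/2}\sum_{t\le n}\chi_t\overset d\to N(0,\mathbb E\chi_1^2)$.

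**Fact A.3** (Rio, 1993; Doukhan et al., 1994). For $k\geq 1$, let $\alpha(k)=\sup|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(W_0)$ and $A'\in\sigma(W_k)$. Put $\alpha(0)=1$ and $\alpha^{-1}(r)=\#\{k\ge0:\alpha(k)>r\}$. Let $Q_v$ be the decreasing rearrangement of $|v(W_0)|$ on $(0,1)$. Then
$$
|\mathrm{Cov}(v(W_0),v(W_k))|\le4\int_0^{\alpha(k)}Q_v^2 .
$$
If the chain is stationary and ergodic, $\pi(v)=0$ and $\int_0^1\alpha^{-1}Q_v^2<\infty$, then $n^{-1}\mathbb E\,U_n(v)^2$ has a finite limit, and $n^{-1/2}U_n(v)$ converges to the centered normal law with that variance.

**Fact A.4** (Roberts and Rosenthal, 1997). A reversible geometrically ergodic kernel has norm less than one on the mean-zero functions in $L^2(\pi)$.

**Fact A.5** (Doukhan et al., 1994, Lemma 2). Consider the chain on $(0,1]$ that stays at $h$ with probability $1-h$ and otherwise jumps to a draw from $\lambda(dh)=(1+b)h^b\,dh$. Its stationary law is $\nu(dh)=bh^{b-1}dh$, and its absolute regularity coefficients are $O(k^{-b})$.

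**Fact A.6** (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). Let $\mathcal U$ be a linear subspace of a Hilbert space. Suppose $\log(dP_{T,u}/dP_{T,0})=G_{T,u}-\frac12\|u\|^2$, where under $P_{T,0}$ the finite-dimensional laws of $G_{T,\cdot}$ converge to centered Gaussian laws with covariance $\langle u,u'\rangle$. Suppose $\sqrt T(\psi_{T,u}-\psi_{T,0})\to\langle\chi,u\rangle$ for some $\chi$ in the closure of $\mathcal U$. Then the limit law of every regular estimator has $N(0,\|\chi\|^2)$ as a convolution factor, and (3.2) holds with $\|\chi\|^2$ on the right.

## B Further details and proofs for Section 2

*Proof of Proposition 2.2.* By (2.1), $W_0$ and $W_1$ are independent given $H_1$. Under detailed balance, $(W_0,W_1)$ and $(W_1,W_0)$ have the same law. So $W_1$ and $W_0$ are also independent given $H_0$. ∎

*Proof of Lemma 2.4.* For $v\in L^2(\pi)$, put $g_k=\sum_{i<k}K^iv$ and $\xi^{(k)}[v](w,w')=g_k(w')-Kg_k(w)$. Since $g_{k+1}-Kg_k=v$,
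$$
U_n(v)=Kg_n(W_0)+\sum_{t=1}^n\xi^{(n-t+1)}[v](W_{t-1},W_t). \tag{B.1}
$$
The terms on the right are orthogonal, so
$$
\|U_n(v)\|_2^2=\|Kg_n\|_2^2+\sum_{k=1}^n\|\xi^{(k)}[v]\|_2^2. \tag{B.2}
$$

Take $v=\bar\varphi$. By Fact A.1, for a suitable $w_0$ the series $g(w)=\sum_{i\ge0}(K^i\bar\varphi(w)-K^i\bar\varphi(w_0))$ converges for $\pi$-a.e. $w$. Hence, almost surely,
$$
\xi^{(k)}(w,w')=g_k(w')-g_k(w)+\bar\varphi(w)-K^k\bar\varphi(w)\ \longrightarrow\ \xi(w,w'):=g(w')-g(w)+\bar\varphi(w).
$$

Let $k_n$ be uniform on $\{1,\dots,n\}$ and independent of the chain. Then $\xi^{(k_n)}\to\xi$ in probability, and $\limsup\mathbb E(\xi^{(k_n)})^2\le\sigma^2$ by (B.2). So $\xi\in L^2$, the convergence holds in $L^1$, and $\mathbb E[\xi_1\mid W_0]=0$.

The formula for $\xi$ telescopes to give $\sum_{t\le n}\xi_t=U_n(\bar\varphi)+O_P(1)$. Comparing Fact A.2 with Assumption 2.3 yields $\mathbb E\xi_1^2=\sigma^2$. By Fatou's lemma, the second moments of $\xi^{(k_n)}$ therefore converge to that of $\xi$. Together with convergence in probability, this gives convergence in $L^2$:
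$$
\frac1n\sum_{k=1}^n\|\xi^{(k)}[\bar\varphi]-\xi\|_2^2\to0. \tag{B.3}
$$
Now (B.2) gives $\|Kg_n\|_2^2=o(n)$, and (B.1) gives the approximation in the lemma. If $\xi'$ is another such approximation, then $n\|\xi-\xi'\|_2^2=o(n)$, so $\xi'=\xi$.

Finally, define the orthogonal projection
$$
\mathcal A\chi=\mathbb E[\chi\mid W_0,H_1,Z_1]-\mathbb E[\chi\mid W_0,H_1].
$$
Put $\xi^H=\mathbb E[\xi_1\mid W_0,H_1]$, $a=\mathcal A\xi_1$ and $\xi^Y=\xi_1-\mathbb E[\xi_1\mid W_0,H_1,Z_1]$. With $\xi^{(k)}$ in place of $\xi$, (2.1) shows that the last two equal
$$
\mathbb E[g_k(W_1)\mid Z_1,H_1]-\mathbb E[g_k(W_1)\mid H_1]\quad\text{and}\quad g_k(W_1)-\mathbb E[g_k(W_1)\mid Z_1,H_1].
$$
These are functions of $(Z_1,H_1)$ and of $W_1$, respectively. By (B.3), the same holds for $a$ and $\xi^Y$. ∎

## C Further details and proofs for Section 3

### C.1 The main theorem

We first derive the theorem from Lemmas C.3 and C.4. The central step, consistency of the correction, is Lemma C.2.

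Call an array $(x_t)_{t\in I_j}$ *negligible* if
$$
\frac1T\Big(\sum_{t\in I_j}x_t\Big)^2+\frac1T\sum_{B\subset I_j}\Big(\sum_{t\in B}x_t\Big)^2\overset p\to0 .
$$
A finite sum of negligible arrays is negligible.

*Proof of Theorem 3.2.* The law of $(W_t)_{t\ge N}$ is within $o(1)$ of the stationary law in total variation. Under stationarity, the $\xi_t^{\rm eff}$ are ergodic martingale differences, and the $2JN=o(T)$ omitted terms have a sum of variance $o(T)$. So Fact A.2 gives $T^{-1/2}\sum_{t\in I}\xi_t^{\rm eff}\overset d\to N(0,\sigma_{\rm eff}^2)$. By Lemma C.3, $V_t-\psi^*-\xi_t^{\rm eff}$ is negligible on each $I_j$. Since $|I|/T\to1$, the first claim follows.

The map $x\mapsto\big((T_1T_2)^{-1}\sum_B(\sum_{t\in B}x_t)^2\big)^{1/2}$ is a seminorm, and $\hat\sigma$ is its value at $(V_t-\hat\psi)$. Its value at the constant $\hat\psi-\psi^*$ is $\sqrt{T_2}\,|\hat\psi-\psi^*|=o_P(1)$. Its value at $(V_t-\psi^*-\xi^{\rm eff}_t)$ is $o_P(1)$ by Lemma C.3, because $T_1T_2/T\to1$. Its value at $(\xi_t^{\rm eff})$ tends to $\sigma_{\rm eff}$ in probability by Lemma C.4. This proves the second claim, and Slutsky's theorem gives the third. ∎

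The first lemma lets us treat the training data as fixed and the evaluation data as stationary. Call the training data of fold $j$ *good* if $\hat\eta_j\in S_T$ and $\sum_C|\hat\mu(C)-\mu(C)|\le L/\sqrt T$, where the sum runs over the $Z$-cells before merging.

**Lemma C.1.** *The training data are good with probability tending to one. Their joint law with the block $(W_{t-1},W_t)_{t\in I_j}$ is within $o(1)$ in total variation of a law under which the two are independent and the block is stationary.*

*Proof.* The $Z_t$ are iid and there are at most $L$ cells. So $\sum_C|\hat\mu(C)-\mu(C)|$ has mean $O(\sqrt{L/T})$, and the first claim follows from Markov's inequality and Assumption 3.1.

Let $\beta_N(w)=\sup_A|K^N(w,A)-\pi(A)|$, and let $p_s$ be the law of $W_s$. For $s\ge s_0$ we have $p_s(\beta_N)\le\pi(\beta_N)+\|p_{s_0}-\pi\|_{\rm TV}$. Dominated convergence gives $\pi(\beta_N)\to0$, and $p_s(\beta_N)\to0$ for each $s<s_0$. Letting $s_0\to\infty$ shows that $\sup_sp_s(\beta_N)\to0$.

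The block lies at least $N$ steps from the training data on either side. Restart the chain from an independent draw of $\pi$ at the first time of the block, and again at the first training time after it. By the Markov property, this changes the joint law by at most $\sup_sp_s(\beta_N)+\pi(\beta_N)=o(1)$. ∎

To prove convergence in probability on one fold, it therefore suffices to work in the following *reduced setting*. The training data form an arbitrary deterministic good sequence, $I_j$ is relabelled $\{1,\dots,n\}$ with $n\sim T/J$, and $(W_t)_{t\ge0}$ is stationary. Indeed, convergence along every good sequence implies convergence uniformly over good training data.

Put $\mathcal G_t=\sigma(W_{0:t-1},H_t)$ and
$$
\omega_t=c_t-\bar c_t-\iota(\cdot,H_t).
$$
Every $s\in\mathcal N(t)$ satisfies $s<t-L$. So $\omega_t$ is a $\mathcal G_t$-measurable element of $L^2(\mu)$, while $Z_t$ is independent of $\mathcal G_t$.

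The next lemma shows that $\omega_t$ is small on average. Its proof uses a pathwise contraction and martingale orthogonality in place of mixing inequalities.

**Lemma C.2.** *In the reduced setting, $n^{-1}\sum_{t\le n}\|\omega_t\|_\mu^2\overset p\to0$ and $\sum_{t\le n}\mu(c_t)^2=O_P(L^{12})$.*

*Proof.* For a sequence $x=(x_s)_{s\le n}$ in $L^2(\mu)$, put $\|x\|_{\rm av}^2=n^{-1}\sum_s\|x_s\|_\mu^2$. Identify a function $v(z,h)$ with the sequence $v(\cdot,H_s)$, so that $\mathbb E\|v\|_{\rm av}^2=\|v\|_2^2$.

Define $(\mathcal Mx)_t=N^{-1}\sum_{s\in\mathcal N(t)}x_s$ for active $t$, and $(\mathcal Mx)_t=0$ otherwise. Each $s$ belongs to at most $N$ of the sets $\mathcal N(t)$. Jensen's inequality therefore gives, on every path,
$$
\|\mathcal Mx\|_{\rm av}\le\|x\|_{\rm av}. \tag{C.1}
$$
Write $\varphi(\cdot\,;\hat\eta_j)=\varphi'+\Delta''$, where $\varphi'=\varphi^*+\Delta'$, and split $R_s=R_s'+R_s''$ accordingly. Assumption 3.1 gives
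$$
\|R'_s\|_2=O(L),\qquad\sum_{s\le n}|R''_s|=o_P(L\sqrt T),\qquad\text{and hence}\qquad\sum_{s\le n}R_s^2=O_P(L^2T).
$$

*Step 1: the cell probabilities.* Define $\kappa$ like $\hat\kappa$, with the same cells but with $\mu$ in place of $\hat\mu$. For large $T$, every cell left after merging has $\mu$-mass at least $L^{-2}/2$. So $|\kappa|\le2L^2$ and $|\hat\kappa-\kappa|\le2L^5/\sqrt T$. Let $c^\circ=\mathcal M(R_s\kappa(Z_s,\cdot))$. By (C.1),
$$
\sum_t\|c_t-c^\circ_t\|_\mu^2\le\frac{4L^{10}}T\sum_sR_s^2=O_P(L^{12}).
$$
Since $\mu(\kappa(z',\cdot))=0$, we have $\mu(c_t^\circ)=0$. This proves the second claim of the lemma, and shows that $\|c-c^\circ\|_{\rm av}=o_P(1)$.

*Step 2: the $L^1$ part of the score error.* For scalars $x_s\ge0$, we have $\max_t(\mathcal Mx)_t\le N^{-1}\sum_sx_s$ and $\sum_t(\mathcal Mx)_t\le\sum_sx_s$. Hence
$$
\big\|\mathcal M(R''_s\kappa(Z_s,\cdot))\big\|_{\rm av}^2\le\frac{4L^4}{nN}\Big(\sum_s|R_s''|\Big)^2=o_P(L^6/N)=o_P(1).
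$$

*Step 3: the conditional mean.* Let $\Pi$ be conditional expectation in $L^2(\mu)$ given the partition after merging, acting on the variable $z$. Put $a_L=\mathcal A\big(L^{-1}\sum_{k\le L}\xi^{(k)}[\varphi']\big)$. We have $L^{-1}\sum_{k=1}^L\sum_{i<k}K^i=\sum_{i<L}(1-i/L)K^i$ and $\int v(z')\kappa(z',\cdot)\,\mu(dz')=\Pi v-\mu(v)$. So the Markov property gives
$$
R'_s\kappa(Z_s,\cdot)=\Pi a_L(\cdot,H_s)+e_s,\qquad\mathbb E[e_s\mid\mathcal G_s]=0,\qquad\mathbb E\|e_s\|_\mu^2=O(L^6).
$$
The map $v\mapsto\xi^{(k)}[v]$ is linear and vanishes on constants. By (B.2) and (B.3),
$$
\|a_L-a\|_2\le\Big(\frac1L\sum_{k\le L}\|\xi^{(k)}[\bar\varphi]-\xi\|_2^2\Big)^{1/2}+\frac{\|U_L(\Delta')\|_2}{\sqrt L}\to0 .
$$
Thus $\|\mathcal M\Pi(a_L-a)\|_{\rm av}=o_P(1)$ by (C.1).

*Step 4: the noise.* Let $i(s)$ be the number of visits to the cell of $H_s$ during times $1,\dots,s$. Distinct active times use distinct windows of $N$ consecutive visits to a cell. Adding all the other windows, including incomplete ones, gives
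$$
\sum_t\|(\mathcal Me)_t\|_\mu^2\le\sum_{H\text{-cells }A}\ \sum_{i\in\mathbb Z}\Big\|\frac1N\sum_{\substack{s\le n:\ H_s\in A\\ i<i(s)\le i+N}}e_s\Big\|_\mu^2=\sum_{s,s'\le n}\lambda_{ss'}\langle e_s,e_{s'}\rangle_\mu .
$$
Here $\lambda_{ss'}=N^{-2}(N-|i(s)-i(s')|)_+$ if $H_s$ and $H_{s'}$ share a cell, and $\lambda_{ss'}=0$ otherwise.

If $s'\ge s+L$, then both $\lambda_{ss'}$ and $e_s$ are $\mathcal G_{s'}$-measurable, so the term has mean zero. The case $s\ge s'+L$ is symmetric. At most $2Ln$ pairs remain, and $\lambda_{ss'}\le1/N$. Therefore $\mathbb E\|\mathcal Me\|_{\rm av}^2=O(L^7/N)\to0$.

*Step 5: approximation.* Fix $\epsilon>0$. The partitions generate the Borel sets. So there is a function $a^\circ$, constant on the product cells of some fixed level, with $\|a-a^\circ\|_2\le\epsilon$. Take $L$ beyond that level, and write
$$
\mathcal M\Pi a-a=\mathcal M\Pi(a-a^\circ)+\mathcal M(\Pi a^\circ-a^\circ)+(\mathcal Ma^\circ-a^\circ)+(a^\circ-a).
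$$
The first and last terms have $\mathbb E\|\cdot\|_{\rm av}^2\le\epsilon^2$.

For large $T$, the small $Z$-cells absorbed by merging have total $\mu$-mass at most $2/L$. Changing $a^\circ$ only on those cells makes it invariant under $\Pi$. So the second term has norm at most $2\sup|a^\circ|\sqrt{2/L}$.

The third term is bounded and vanishes at active times. There are at most $L(L+N)+N=o(n)$ inactive times, so its norm tends to zero.

Since $\epsilon$ was arbitrary, Steps 1–5 give $\|c-a\|_{\rm av}=o_P(1)$.

*Step 6: the moving average.* Put $(\mathcal Sx)_t=N^{-1}\sum_{s=t-N}^{t-1}x_s$, with $x_s=0$ for $s\le0$. This is also a contraction, so $\|\bar c-\mathcal Sa\|_{\rm av}=o_P(1)$. For $t>N$,
$$
\mathbb E\|(\mathcal Sa)_t-\bar a\|_\mu^2=\int\mathbb E\Big(\frac1N\sum_{s=1}^Na(z,H_s)-\bar a(z)\Big)^2\mu(dz).
$$
The integrand tends to zero for a.e. $z$ by the mean ergodic theorem, and it is dominated by $\int a(z,h)^2\nu(dh)$. The times $t\le N$ contribute $O(N/n)$ to $\mathbb E\|\mathcal Sa-\bar a\|_{\rm av}^2$. Hence $\|\bar c-\bar a\|_{\rm av}=o_P(1)$. Since $\omega=(c-a)-(\bar c-\bar a)$, the first claim follows. ∎

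Because $\omega_t$ is known before $Z_t$ is drawn, consistency without a rate is enough for the next step.

**Lemma C.3.** *The array $V_t-\psi^*-\xi_t^{\rm eff}$ is negligible on each $I_j$.*

*Proof.* Work in the reduced setting, and write
$$
V_t-\psi^*-\xi^{\rm eff}_t=[\bar\varphi(W_t)-\xi_t]+\Delta'(W_t)+\Delta''(W_t)-[\omega_t(Z_t)-\mu(\omega_t)]-\mu(\omega_t).
$$
The first term is negligible by Lemma 2.4, since $n$ and $T_2$ diverge. For the second, the quantity in the definition of negligibility has mean at most $2\delta_T^2$. For the third, it is at most $2T^{-1}(\sum_t|\Delta''(W_t)|)^2=o_P(1)$.

For the fourth term, fix $\epsilon>0$ and multiply it by $\mathbf 1\{\sum_{s\le t}\|\omega_s\|_\mu^2\le\epsilon T\}$, which is $\mathcal G_t$-measurable. By Lemma C.2, with probability tending to one this changes no term. The modified terms are martingale differences whose second moments sum to at most $\epsilon T$. So their negligibility quantity has mean at most $2\epsilon$. Now let $\epsilon\to0$.

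The last term is $\mu(\omega_t)=\mu(c_t)-\mu(\bar c_t)$. Its sum over $t\le n$ is exactly zero, because $c_t=0$ for $t\le0$ and for $t>n-N$. For the batches, Cauchy–Schwarz and Lemma C.2 give
$$
\frac1T\sum_B\Big(\sum_{t\in B}\mu(\omega_t)\Big)^2\le\frac{4T_2}T\sum_t\mu(c_t)^2=O_P(T^{\theta-1}L^{12})=o_P(1).\qquad∎
$$

The final lemma handles batch means of martingale differences under two moments.

**Lemma C.4.** *We have $(T_1T_2)^{-1}\sum_B\big(\sum_{t\in B}\xi_t^{\rm eff}\big)^2\overset p\to\sigma_{\rm eff}^2$.*

*Proof.* The statistic depends only on $(W_t)_{t\ge N}$, so we may assume stationarity. Truncate $\xi^{\rm eff}$ and subtract the conditional mean. This gives bounded martingale differences $\chi_t=\chi(W_{t-1},W_t)$ with $\|\xi^{\rm eff}-\chi\|_2\le\epsilon$. The statistic computed from $\xi^{\rm eff}-\chi$ has mean at most $\epsilon^2$. By the triangle inequality for its square root, it suffices to prove the corresponding claim for $\chi$.

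The variables $(\sum_{t\in B}\chi_t)^2-\sum_{t\in B}\chi_t^2$ are martingale differences across batches. Their second moments are $O(T_2^2)$ by Burkholder's inequality. So their sum divided by $T_1T_2$ has mean zero and variance $O(1/T_1)\to0$. The batches omit $o(T)$ times, so $(T_1T_2)^{-1}\sum_B\sum_{t\in B}\chi_t^2\to\mathbb E\chi_1^2$ by the ergodic theorem. ∎

### C.2 The lower bound

*Proof of Theorem 3.3.* We may let estimators observe $W_0$ as well. Give $\mathcal U$ the inner product $\mathbb E[u_1u_1']$, and let $\Lambda_T=dP_{T,u}/dP_{T,0}$.

The ratio $\Lambda_T$ is a product of $3T$ factors. Each has conditional mean one and conditional second moment $1+O(1/T)$, so $\sup_T\mathbb E\Lambda_T^2<\infty$. The three components of $u$ are bounded and orthogonal. Taylor expansion and the ergodic theorem therefore give
$$
\log\Lambda_T=\frac1{\sqrt T}\sum_{t\le T}u_t-\frac12\mathbb Eu_1^2+o_P(1).
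$$
Fact A.2 and the Cramér–Wold device now verify the first hypothesis of Fact A.6.

With Lemma 2.4, they also show that $T^{-1/2}(U_T(\bar\varphi),\sum_tu_t)$ converges to a centered Gaussian pair $(G,G')$ with covariance $\mathbb E[\xi_1u_1]$. By Assumption 2.3, $T^{-1}U_T(\bar\varphi)^2$ is uniformly integrable. By Cauchy–Schwarz, so is $\Lambda_TT^{-1/2}U_T(\bar\varphi)$. Hence (3.1) gives
$$
\sqrt T(\psi_{T,u}-\psi^*)=\mathbb E\big[\Lambda_TT^{-1/2}U_T(\bar\varphi)\big]+o(1)\to\mathbb E\big[Ge^{G'-\mathrm{Var}(G')/2}\big]=\mathbb E[\xi_1u_1].
$$

Since $\iota$ has mean zero in each argument, it is orthogonal to $u^H$ and $u^Z$. It is orthogonal to $u^Y$ because it does not involve $Y$. So the limit equals $\mathbb E[\xi_1^{\rm eff}u_1]$. Truncating and recentering each term shows that $\xi^{\rm eff}=\xi^H+\bar a+\xi^Y$ lies in the closure of $\mathcal U$. Fact A.6 gives both lower bounds.

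Finally, Theorem 3.2 and Le Cam's third lemma show that $\sqrt T(\hat\psi-\psi^*)\overset d\to N(\mathbb E[\xi_1^{\rm eff}u_1],\sigma^2_{\rm eff})$ under $P_{T,u}$. Subtracting the limit of $\sqrt T(\psi_{T,u}-\psi^*)$ proves regularity. ∎

### C.3 Sufficient conditions and sharpness

*Proof of Proposition 3.4.* Write $\Delta=\Delta_\eta$. All bounds are uniform over $S_T$.

(a) Take $\Delta''=\pi(\Delta)$. On mean-zero functions, $M=\sum_{i\geq 0}\|K^i\|$ is finite, so $\|U_n(\Delta')\|_2^2\le2nM\varepsilon_T^2$. Also $g=\sum_iK^i\bar\varphi$ lies in $L^2$, and $U_n(\bar\varphi)$ differs from the martingale $\sum_{t\le n}(g(W_t)-Kg(W_{t-1}))$ by a term bounded in $L^2$. This gives Assumption 2.3.

(b) Again take $\Delta''=\pi(\Delta)$. Let $p=q/(q-2)$, with $p=1$ if $q=\infty$. Then $\int_0^1(\alpha^{-1})^p\le p\sum_k(k+1)^{p-1}\alpha(k)<\infty$. By Fact A.3 and Hölder's inequality, for every $M$,
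$$
\frac{\|U_n(\Delta')\|_2^2}n\le8\int_0^1\alpha^{-1}Q_\Delta^2\le8M\varepsilon_T^2+8\big\|\alpha^{-1}\mathbf 1\{\alpha^{-1}>M\}\big\|_{L^p(0,1)}\|\Delta\|_q^2 .
$$
Let $T\to\infty$ and then $M\to\infty$. Hölder's inequality also gives $\int\alpha^{-1}Q_{\bar\varphi}^2<\infty$, so Assumption 2.3 follows from Fact A.3.

(c) Put $\ell=T^{1/(1+b)}$ and $M=\sqrt T/\ell$, so that $\ell\varepsilon_T^2\to0$. Let $v=\Delta\mathbf 1\{|\Delta|\le M\}$ and $\Delta'=v-\pi(v)$. Then
$$
\|\Delta''\|_1\le2\varepsilon_T^2/M+|\pi(\Delta)|=o(T^{-1/2}).
$$
The lag-$k$ covariance of $v$ is at most $\min\{\varepsilon_T^2,4M^2\alpha(k)\}$ in absolute value. Split the sum over $k$ at $x\ell$, for fixed $x\geq 1$, and use $M^2\ell^{1-b}=1$. This gives
$$
n^{-1}\|U_n(\Delta')\|_2^2\le2(x\ell+1)\varepsilon_T^2+Cx^{1-b},
$$
where $C$ does not depend on $n$, $T$ or $x$. Let $T\to\infty$ and then $x\to\infty$.

(d) Take $\Delta''=\mathbb E[\Delta(W_1)\mid H_1=\cdot\,]$. By (2.1), the $\Delta'(W_t)$ are martingale differences, so $\|U_n(\Delta')\|_2^2\le n\varepsilon_T^2$. ∎

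*Proof of Proposition 3.5.* Let $(H_t)$ be the stationary chain of Fact A.5. It is aperiodic and regenerates at each jump, which occurs in finite time from every state. So it is Harris ergodic. Let the $Z_t$ be iid and the $Y_t$ be independent fair signs, all independent of $(H_t)$. Take $\varphi(w;\eta)=y+\eta(h)$ and $\eta^*=0$. Then $\xi_t=Y_t$, $\sigma=\sigma_{\rm eff}=1$ and $\alpha(k)=O(k^{-b})$.

Let $A_T=(0,\epsilon T^{-1/(1+b)}]$, and put
$$
\Delta_T(h)=\frac x{\sqrt T}\Big(1-\frac{\mathbf 1\{h\in A_T\}}{\nu(A_T)}\Big).
$$
This has mean zero. Since $\nu(A_T)=\epsilon^bT^{-b/(1+b)}$,
$$
\|\Delta_T\|_q=O\big(T^{-1/2+(1-1/q)b/(1+b)}\big).
$$
Taking $q=2$ and $q=2b/(b-1)$ gives the two norm bounds.

The chain can visit $A_T$ only by starting there or jumping there. The probability that it does so by time $T$ is at most $\nu(A_T)+T\lambda(A_T)=o(1)+\epsilon^{1+b}$, which is eventually below $\epsilon$. Off $A_T$, we have $\Delta_T=x/\sqrt T$.

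Finally, $\hat\psi$ is linear in the fitted scores. Applied to the constant score $1$, it tends to $1$ in probability by Theorem 3.2. This gives the stated displacement. ∎

## D Further details and proofs for Section 4

*Proof of Theorem 4.2.* We verify (3.3), condition (d) of Proposition 3.4, and (3.1). Throughout, $C$ does not depend on $T$.

Put $\tilde Y=Y-f^*(D,X,H)$ and $e_d=(f-f^*)(d,X,H)$. Since $P(D=1\mid X,H)=m^*(X)$, overlap gives $\|e_d\|_2\le\zeta^{-1/2}\|f-f^*\|_2$. We have
$$
\Delta_\eta=e_1-e_0-\Gamma_me_D+(\Gamma_m-\Gamma_{m^*})\tilde Y .
$$
The first three terms tend to zero in $L^2$, uniformly over $S_T$. Since $|\Gamma_m-\Gamma_{m^*}|\le\zeta^{-2}|m-m^*|$, for every $M$ the squared norm of the last term is at most
$$
\zeta^{-4}\big(M^2\|m-m^*\|_2^2+\mathbb E[\tilde Y^2\mathbf 1\{|\tilde Y|>M\}]\big).
$$
Hence $\varepsilon_T\to0$. Next,
$$
\mathbb E[\Delta_\eta\mid X,H]=(m-m^*)(X)\Big(\frac{e_1}{m(X)}+\frac{e_0}{1-m(X)}\Big). \tag{D.1}
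$$
Its $L^1$ norm is at most $C\|m-m^*\|_2\|f-f^*\|_2=o(T^{-1/2})$. This gives condition (d) and the second part of (3.3), so Theorem 3.2 applies.

For (3.1), let $f_u$ and $m_u$ be the outcome regression and propensity score under $P_{T,u}$. Let $r(d,x,h)=\int|y|\,K_Y((x,d),h,dy)$. Since $u$ is bounded,
$$
|m_u-m^*|\le C/\sqrt T,\qquad|f_u-f^*|\le Cr/\sqrt T .
$$
Apply (D.1) under $P_{T,u}$, with $(f_u,m_u)$ as the truth and $(f^*,m^*)$ as the fitted nuisance. This gives
$$
\big|\mathbb E_{T,u}[T^{-1}U_T(\varphi^*)]-\psi_{T,u}\big|\le\frac C{T^2}\sum_{t\le T}\mathbb E\Big[\Lambda_T\big(r(1,X_t,H_t)+r(0,X_t,H_t)\big)\Big].
$$
Overlap gives $\|r(d,X,H)\|_2\le\zeta^{-1/2}\|Y\|_2$, and $\|\Lambda_T\|_2$ is bounded. By Cauchy–Schwarz the right side is $O(1/T)$, which proves (3.1). ∎
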